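# Learning over Multitask Graphs with Scheduled Regularization: A Fluctuation–Response Law and the Optimal Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multitask diffusion strategy of Nassif, Vlaski, Richard, and Sayed, a regularization strength $\eta$ attenuates the signal power at graph frequency $\lambda$ by $(1+\eta\lambda)^{-2}$, but the noise power only by $(1+\eta\lambda)^{-1}$. We ask what can be gained by letting $\eta$ vary with time. We first show that the mismatch between the two exponents cannot be removed: for every sequence of combination matrices, the time-averaged variance is bounded below by the nuclear norm of the mean response. For a uniform data profile, this law gives the exact small-step minimax performance of all linear diffusion strategies, including centralized ones. On every connected graph, the original one-hop recursion approaches this optimum with a periodic, complex-valued $\eta$. The gain over the best constant strength can be of order $\sqrt N$ for $N$ agents. The loss against optimal linear post-processing of the non-cooperative estimates is at most a factor $25/16$, which is sharp. On $d$-dimensional tori, nonnegative schedules are order-optimal if and only if $d=1$, and real schedules if and only if $d\le3$.

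## I. Introduction

In a multitask network, each agent estimates its own parameter vector from streaming data and exploits the similarity of neighboring tasks. The works [1], [2] studied a diffusion strategy that promotes similarity through a graph Laplacian regularizer of strength $\eta$. Each agent stores one vector and communicates once per iteration. Reference [2] derived the steady-state mean-square deviation (MSD) and proposed to select the $\eta$ that minimizes the error relative to the true tasks.

Figure 2 of [2] shows two low-pass curves side by side, one for the signal and one for the noise. The first is proportional to the square of the second. A graph filter applied to white noise would give the same curve twice, so diffusion rejects noise less well than the filter it implements. This raises a question: *is the discrepancy caused by holding $\eta$ constant, and how well can the recursion perform when $\eta$ follows a schedule?*

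Later works obtain other frequency responses by other means. Polynomial regularizers of degree $P$ are implemented in [3] with $P$ exchanges per iteration. Subspace constraints are enforced in [4] when the topology admits a suitable combination matrix, and the Laplacian is learned from data in [5]. In the batch setting, Pinsker [6] determined the linear minimax risk over ellipsoids, and minimax lower bounds on graphs appear in [7]. Batch Laplacian smoothing is rate-optimal below dimension four [8]. To our knowledge, the best performance available to the diffusion recursion itself has not been determined.

We determine it here. The converse covers arbitrary time-varying matrices, while the matching construction changes only one scalar in the algorithm of [2].

Several ingredients have precedents. For time-invariant symmetric dynamics, the proportionality of variance and response is the fluctuation–dissipation theorem [9]. Its Cramér–Rao extensions [10] control the *square* of the response, whereas we need the first power. Our proof tracks the Fisher information of the state, a quantity used in [11] to measure the memory of linear networks. Alternating the sign of a Laplacian step is due to Taubin [12], and factoring a polynomial into one-hop steps is familiar from finite-time consensus [13]. Splitting methods have an order barrier for positive coefficients [14] that complex coefficients overcome [15]. The special role of dimension two for static noisy consensus is shown in [16].

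**Notation.** Random quantities are in boldface. The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. We write $x_+=\max\{x,0\}$, $\mathrm{Var}(\boldsymbol x)=\mathbb E\|\boldsymbol x-\mathbb E\boldsymbol x\|^2$, and $\langle x_i\rangle_T=\frac1T\sum_{i=0}^{T-1}x_i$.

## II. Distributed Inference with Scheduled Regularization

### A. Problem formulation and scheduled strategy

Consider a connected graph with $N\ge2$ agents and symmetric weights $a_{k\ell}\geq0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $v_m$. Agent $k$ has a cost $J_k$ with minimizer $w_k^o\in\mathbb R^M$. Let $w^o=\mathrm{col}\{w_k^o\}$ and $\bar w_m^o=(v_m^\top\otimes I_M)w^o$. Smoothness is measured by
$$S(w^o)=(w^o)^\top(L\otimes I_M)w^o=\sum_m\lambda_m\|\bar w_m^o\|^2 .$$

Starting from zero, the agents run
$$
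\begin{cases}
\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\mu\widehat{\nabla J_k}(\boldsymbol w_{k,i-1}),\\[2pt]
\boldsymbol w_{k,i}=\boldsymbol\psi_{k,i}-\mu\eta_i\sum_{\ell}a_{k\ell}(\boldsymbol\psi_{k,i}-\boldsymbol\psi_{\ell,i}).
\end{cases}\tag{1}
$$
A *schedule* is a deterministic sequence of numbers $\eta_i$ with $\mu|\eta_i|\le2/\lambda_N$. This is the magnitude bound imposed in [2], where $\eta_i$ is a nonnegative constant.

We allow complex values. In that case we take $M$ even and identify $\mathbb R^M$ with $\mathbb C^{M/2}$, so that $\eta_i$ scales and rotates pairs of coordinates. Storage and communication are unchanged.

For the converse, we consider the much larger class
$$\boldsymbol w_i=\mathcal C_i\boldsymbol\psi_i,\tag{2}$$
where $\{\mathcal C_i\}$ is any deterministic sequence of real $MN\times MN$ matrices. No sparsity, symmetry, sign, or stability condition is imposed. We write $\mathcal C_{i,j}=\mathcal C_i\cdots\mathcal C_{j+1}$. For strategy (1), this product multiplies the component at frequency $\lambda$ by
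$$c_{i,j}(\lambda)=\prod_{t=j+1}^i(1-\mu\eta_t\lambda).$$
With $\widetilde{\boldsymbol w}_i=w^o-\boldsymbol w_i$, performance is measured by
$$\overline{\mathrm{MSD}}=\frac1N\limsup_{T\to\infty}\big\langle\mathbb E\|\widetilde{\boldsymbol w}_i\|^2\big\rangle_T .$$

### B. Summary of main results

Let $\nu$ be the first-order MSD of a non-cooperative agent. Define
$$\mathcal R=N\,\overline{\mathrm{MSD}}/\nu,\qquad p_m=\|\bar w_m^o\|^2/\nu .$$
We consider tasks with $S(w^o)\le b\nu$, where $b>0$ is fixed. This is the scale at which bias and variance compete.

For a uniform data profile, we show that the smallest worst-case value of $\mathcal R$ in the class (2) tends, as $\mu\to0$, to
$$\boxed{\ \mathcal R^\star(b)=\min_{\tau\ge0}\Big\{\tau^2b+\sum_{m=1}^N\big(1-\tau\sqrt{\lambda_m}\big)_+\Big\}.\ }\tag{3}$$
Complex schedules in (1) achieve the same limit on every graph. The values that $\eta_i$ may take determine where (1) stays within a constant factor of (3):

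| Values of $\eta_i$ | Order-optimal on $d$-dimensional tori |
|---|---|
| nonnegative | exactly when $d=1$ |
| real | exactly when $d\le3$ |
| complex | for every $d$ |

### C. Modeling assumptions

**Assumption 1** (Strong convexity). Each $J_k$ is twice continuously differentiable, with $h_{\min}I\le\nabla^2J_k\le h_{\max}I$ and $h_{\min}>0$. We set $\kappa=h_{\max}/h_{\min}$ and $\delta=\mu h_{\max}$, and require $\delta<1$.

**Assumption 2** (Gradient noise). Let $\boldsymbol s_{k,i}=\nabla J_k(\boldsymbol w_{k,i-1})-\widehat{\nabla J_k}(\boldsymbol w_{k,i-1})$. Given the past, these vectors have zero mean, are uncorrelated across agents, and satisfy
$$\mathbb E[\|\boldsymbol s_{k,i}\|^2\mid\text{past}]\le\sigma_s^2+\beta_s^2\|w_k^o-\boldsymbol w_{k,i-1}\|^2 .$$

Exact constants will be derived for the model behind Figure 2 of [2].

**Assumption 3** (Uniform data profile). The agents use mean-square-error costs with data $\boldsymbol d_k(i)=\boldsymbol u_{k,i}w_k^o+\boldsymbol v_k(i)$. The regressors are standard Gaussian, and the measurement noises have zero mean and variance $\sigma_v^2>0$. All regressors and noises are independent.

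Under Assumption 3, the Hessians equal $I_M$ and $\nu=\mu M\sigma_v^2/2$. An agent with error $x$ has conditional noise covariance $\sigma_v^2I+xx^\top+\|x\|^2I$ [2, Sec. VI]. Hence Assumption 2 holds with $\sigma_s^2=M\sigma_v^2$ and $\beta_s^2=M+1$.

## III. Network Dynamics under Time-Varying Combinations

### A. Signal gain and noise gain

Under Assumption 3, iterating the recursion gives
$$\boldsymbol w_i=\mu\sum_{j=0}^{i-1}(1-\mu)^{i-j-1}\mathcal C_{i,j}(w^o+\boldsymbol s_{j+1}).$$
For strategy (1), introduce the signal gain and the noise gain
$$\phi_i(\lambda)=\mu\sum_{j=0}^{i-1}(1-\mu)^{i-j-1}c_{i,j}(\lambda),\qquad
\xi_i(\lambda)=2\mu\sum_{j=0}^{i-1}(1-\mu)^{2(i-j-1)}|c_{i,j}(\lambda)|^2.\tag{4}$$
The noise terms are uncorrelated over time. Therefore,
$$\mathbb E\|\widetilde{\boldsymbol w}_i\|^2=\nu\sum_m\Big(|1-\phi_i(\lambda_m)|^2p_m+\xi_i(\lambda_m)\Big)+\rho_i,\tag{5}$$
where the error-dependent part of the noise contributes
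$$0\le\rho_i\le\mu^2(M+1)\sum_{j<i}(1-\mu)^{2(i-j-1)}\|\mathcal C_{i,j}\|^2\,\mathbb E\|\widetilde{\boldsymbol w}_j\|^2.\tag{6}$$

For constant $\eta$ and small $\mu$, both gains approach $1/(1+\eta\lambda)$. One might hope that a schedule could bring $\xi_i$ down to $|\phi_i|^2$. We now show that, on time average and to first order, it cannot go below $|\phi_i|$.

### B. A fluctuation–response law

The main step is an inequality for arbitrary matrix products.

**Lemma 1** (Sums of matrix products). *Let $B_1,B_2,\dots$ be real $n\times n$ matrices. Set $\Psi_0=V_0=0$ and*
$$\Psi_i=B_i(\Psi_{i-1}+I),\qquad V_i=B_i(V_{i-1}+I)B_i^\top .$$
*Then, for every $T\ge1$,*
$$\langle\mathrm{Tr}\,V_i\rangle_T\ \ge\ \tfrac12\langle\|\Psi_i\|_*\rangle_T-\tfrac34n .$$

*Proof.* See Appendix A. ∎

**Theorem 1** (Fluctuation–response law). *Let Assumptions 1 and 2 hold with quadratic costs. Suppose that the conditional covariance of $\boldsymbol s_i=\mathrm{col}\{\boldsymbol s_{k,i}\}$ is at least $\sigma^2I$. For any strategy (2), let $\Phi_i$ be the matrix of the linear map $w^o\mapsto\mathbb E\boldsymbol w_i$. Then, for every $T\geq1$,*
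$$\langle\mathrm{Var}(\boldsymbol w_i)\rangle_T\ \ge\ \frac{\mu\sigma^2}{2h_{\max}}\Big((1-\delta)\langle\|\Phi_i\|_*\rangle_T-\tfrac32\delta MN\Big).\tag{7}$$

*Proof.* Let $\mathcal H$ be the block diagonal Hessian and $\mathcal D=I-\mu\mathcal H$, so that $(1-\delta)I\le\mathcal D\le I$. The vector $\boldsymbol z_i=\mathcal D\boldsymbol w_i$ satisfies
$$\boldsymbol z_i=B_i(\boldsymbol z_{i-1}+\mu\mathcal Hw^o+\mu\boldsymbol s_i),\qquad B_i=\mathcal D\mathcal C_i .$$
By induction, $\mathbb E\boldsymbol z_i=\mu\Psi_i\mathcal Hw^o$, and the covariance of $\boldsymbol z_i$ is at least $\mu^2\sigma^2V_i$. Thus $\Phi_i=\mu\mathcal D^{-1}\Psi_i\mathcal H$, and
$$\|\Phi_i\|_*\le\frac{\delta}{1-\delta}\|\Psi_i\|_*,\qquad \mathrm{Var}(\boldsymbol w_i)\ge\mathrm{Var}(\boldsymbol z_i)\ge\mu^2\sigma^2\,\mathrm{Tr}\,V_i .$$
Lemma 1 now gives (7). ∎

Under Assumption 3, adding the squared bias to (7) yields
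$$\mathcal R\ \ge\ \limsup_{T\to\infty}\Big\langle\frac{\|(I-\Phi_i)w^o\|^2}{\nu}+\frac{1-\mu}{M}\|\Phi_i\|_*\Big\rangle_T-\tfrac32\mu N.\tag{8}$$
A filter applied outside the adaptation loop pays for its squared Frobenius norm in variance. Inside the loop, it pays for its nuclear norm.

## IV. Mean-Square-Error Performance of Periodic Schedules

The next result shows that (8) is tight for every graph filter with gains in $(0,1]$ and unit gain at frequency zero.

**Lemma 2** (Realizable filters). *Let Assumption 3 hold. Let $r$ be a real polynomial of degree $P\geq1$ with $r(0)=0$ and $r(\lambda_m)\ge0$ for all $m$. Define a schedule of period $P$ by the factorization*
$$\prod_{t=1}^P(1-\mu\eta_t\lambda)=1-P\mu\,r(\lambda).\tag{9}$$
*As $\mu\to0$, we have $\mu\eta_t=O(\mu^{1/P})$ and $\sup_{i>j}\|\mathcal C_{i,j}\|=1+o(1)$. Moreover, uniformly over $S(w^o)\le b\nu$,*
$$\mathcal R=\sum_m\big(f_m+(1-f_m)^2p_m\big)+o(1),\qquad f_m=\frac1{1+r(\lambda_m)}.\tag{10}$$
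*The same expression holds for $\nu^{-1}\limsup_i\mathbb E\|\widetilde{\boldsymbol w}_i\|^2$.*

*Proof.* See Appendix B. ∎

The bound on $\mathcal C_{i,j}$ shows that the mean forgets its initial condition at rate $1-\mu$ or faster. These schedules therefore do not slow down adaptation.

One schedule has a particularly simple form: the strength has constant modulus and rotates at constant speed. For it, we obtain a finite-step guarantee for general costs, with constants independent of the graph.

**Theorem 2** (Rotating regularization). *Let Assumptions 1 and 2 hold. Fix a period $P\ge1$, a primitive $P$-th root of unity $\omega$, and a cutoff $0<\lambda_c\le\lambda_N$. Suppose that*
$$P\delta\le\Big(\frac{\lambda_c}{4\kappa P\lambda_N}\Big)^P,\qquad \mu\beta_s^2\le\frac{h_{\max}}{36\kappa^2}.\tag{11}$$
*Then strategy (1) with*
$$\mu\eta_i=\frac{(P\delta)^{1/P}}{\lambda_c}\,\omega^i\tag{12}$$
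*satisfies*
$$\limsup_{i\to\infty}\mathbb E\|\widetilde{\boldsymbol w}_i\|^2\le72\kappa^2\left(\frac{S(w^o)}{\lambda_c}+\frac{3\mu\sigma_s^2}{h_{\max}}\sum_m\frac1{1+(\lambda_m/\lambda_c)^P}\right).\tag{13}$$

*Proof.* See Appendix C. ∎

The case $P=1$ is the strategy of [2], and $P=2$ alternates the sign of $\eta$. If $\lambda_c=\lambda_{k+1}/2$ and $P\ge\log_2N$, the sum in (13) is at most $k+1$. The bound then has the same order as that of an ideal projection onto the first $k$ eigenvectors, although no eigenvector is computed.

## V. Benefit of Scheduling

Assumption 3 is in force throughout this section.

### A. Optimal performance

For $\mathbb K\in\{\mathbb R_+,\mathbb R,\mathbb C\}$, let
$$\mathcal R_{\mathbb K}(b)=\liminf_{\mu\to0}\ \inf_{\text{schedules in }\mathbb K}\ \sup_{S(w^o)\le b\nu}\mathcal R .$$
The schedules may depend on $\mu$ and need not be periodic. Define $\mathcal R_{\rm all}(b)$ in the same way, with the infimum over all strategies (2). Finally, let
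$$\chi(p)=\min_{f\ge0}\{f+(1-f)^2p\}=\begin{cases}p,&p\le1/2,\\ 1-\dfrac1{4p},&p>1/2.\end{cases}$$

**Theorem 3** (Optimal schedule). *Let $M$ be even. The following statements hold on every connected graph.*

*(a) $\mathcal R_{\rm all}(b)=\mathcal R_{\mathbb C}(b)=\mathcal R^\star(b)$.*

*(b) Fix the powers $p_m$, and let $\bar p_m$ be their average over the indices that share the eigenvalue $\lambda_m$. As $\mu\to0$, the infimum of $\mathcal R$ over complex schedules tends to $1+\sum_{m\ge2}\chi(\bar p_m)$.*

*In both cases, periodic schedules of period at most $N-1$ come arbitrarily close to the optimum.*

*Proof.* See Appendix D. ∎

Part (a) says that, to first order in $\mu$, a fusion center applying arbitrary matrices in (2) has no minimax advantage over one local exchange. Part (b) solves the tuning problem of [2, Sec. V-B] over all schedules, for a given task vector.

We next compare with filtering outside the loop. To first order, the non-cooperative estimates are unbiased with covariance $(\nu/M)I$. By Pinsker's formula [6], their best linear post-processing has normalized worst-case error
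$$\mathcal R^{\rm post}(b)=\min_{\tau\ge0}\Big\{\tau^2b+\sum_m\big(1-\tau\sqrt{\lambda_m}\big)_+^2\Big\}.$$
This procedure needs a second vector at every agent and, in general, a non-local filter.

**Corollary 1** (Price of filtering inside the loop). *On every connected graph,*
$$\mathcal R^{\rm post}(b)\le\mathcal R^\star(b)\le\tfrac{25}{16}\,\mathcal R^{\rm post}(b),$$
*and the constant $25/16$ cannot be reduced.*

*Proof.* The first inequality holds term by term. For $0\le x\le4/5$,
$$\tfrac{25}{16}(1-x)^2-\big(1-\tfrac54x\big)=\big(\tfrac34-\tfrac54x\big)^2 .$$
Hence $(1-\frac54x)_+\le\frac{25}{16}(1-x)_+^2$ for all $x\ge0$. Evaluating (3) at $5\tau/4$, where $\tau$ is optimal for $\mathcal R^{\rm post}$, gives the second inequality.

For sharpness, take the complete graph with weights $1/N$ and $b=\frac23(N-1)$. Then $\mathcal R^\star=1+\frac58(N-1)$ and $\mathcal R^{\rm post}=1+\frac25(N-1)$. Let $N\to\infty$. ∎

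### B. Limits of real schedules

A real schedule that preserves low frequencies cannot make the noise gain fall off quickly. This remains true for aperiodic schedules and for schedules that act in bursts.

**Lemma 3** (Roll-off of real schedules). *There is a universal constant $c_0>0$ with the following property. Let $\mu\le1/4$, $K\ge1$, and $0<2\lambda_0\le\lambda\le\lambda_N/4$. Suppose that a real schedule satisfies*
$$\limsup_T\langle(1-\phi_i(x))^2\rangle_T\le\tfrac1{100}\quad\text{for }x\in\{\lambda_0,2\lambda_0\},\qquad \limsup_T\langle\xi_i(2\lambda_0)\rangle_T\le K .$$
*Then*
$$\liminf_T\langle\xi_i(\lambda)\rangle_T\ge c_0K^{-3}(\lambda_0/\lambda)^\alpha-\mu\tag{14}$$
*with $\alpha=2$. If the schedule is nonnegative, (14) holds with $\alpha=1$.*

*Proof.* See Appendix E. ∎

**Theorem 4** (Critical dimensions). *Fix $d$, and consider the unit-weight tori $\mathbb Z_n^d$ with $n\ge3$. Let $\alpha=1$ for $\mathbb K=\mathbb R_+$ and $\alpha=2$ for $\mathbb K=\mathbb R$. Then*
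$$\sup_{n,b}\frac{\mathcal R_{\mathbb K}(b)}{\mathcal R^\star(b)}<\infty\quad\Longleftrightarrow\quad d<2\alpha .$$
*If $d>2\alpha$, the supremum over $b$ grows at least as a positive power of $N$. In every dimension, schedule (12) with any fixed $P>d/2$ and a suitable cutoff, or else the zero schedule, is within a constant factor of $\mathcal R^\star(b)$ for small $\mu$.*

*Proof.* See Appendix F. ∎

## VI. Illustrative Examples

Taking $r(\lambda)=\eta\lambda$ in (10) shows that the best fixed strength has first-order worst-case error
$$\mathcal R_{\rm const}(b)=\inf_{\eta\ge0}\Big\{b\max_m\frac{\eta^2\lambda_m}{(1+\eta\lambda_m)^2}+\sum_m\frac1{1+\eta\lambda_m}\Big\}.\tag{15}$$

### A. Two communities

Take two cliques of $n$ agents with edge weights $1/n$, and join them by a perfect matching with weights $1/(2\sqrt n)$. The eigenvalues $0$ and $n^{-1/2}$ are simple, and all others equal $1$ or $1+n^{-1/2}$. Let $b=1$.

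The choice $\tau=1$ gives $\mathcal R^\star\le3$. In (15), the first term is at least $\sqrt n/4$ if $\eta\ge\sqrt n$. Otherwise, the second term is at least $2n/(1+2\sqrt n)$. Thus $\mathcal R_{\rm const}\ge\sqrt n/4$, and scheduling gains a factor of order $\sqrt N$.

No graph allows a gain of larger order. If $\tau$ is optimal in (3), take $\eta=4\tau^2\sqrt N$. The first term of (15) is then at most $\sqrt N\tau^2b$. Splitting the sum at $\lambda_m=1/(4\tau^2)$ bounds it by $2\sum_m(1-\tau\sqrt{\lambda_m})_++\sqrt N$. Hence $\mathcal R_{\rm const}\le(2+\sqrt N)\mathcal R^\star$.

### B. A three-dimensional array

On $\mathbb Z_n^3$, set $b=\gamma N$ with $\gamma$ small, and let $n$ be large. For fixed $\eta$, the two terms of (15) have orders $N\gamma\eta$ and $N/(1+\eta)$. Hence $\mathcal R_{\rm const}\asymp N\gamma^{1/2}$.

The two terms of (3) have orders $N\gamma\tau^2$ and $N(1+\tau)^{-3}$, so $\mathcal R^\star\asymp N\gamma^{3/5}$. By Theorem 4, this better rate is reached by a strength of suitable magnitude whose sign flips at every iteration.

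## VII. Conclusion

The different attenuation of signal and noise in multitask diffusion reflects a constraint on all linear combination policies. For a uniform data profile, that constraint determines the exact minimax performance, which a periodic complex regularization strength approaches on every graph. Real strengths lose an unbounded factor from dimension four onward, and nonnegative strengths from dimension two onward.

The exact constants are limits as $\mu\to0$ on a fixed graph, and condition (11) is restrictive for long periods. Combination weights that depend on the data are not covered by the converse.

## Appendix A. Proof of Lemma 1

Both sides are continuous in the matrices $B_i$, so we may assume that these are invertible. For $t=i+u$ with $0\le u<1$, define
$$\Psi(t)=\Psi_i+uI,\qquad W(t)=2(V_i+uI),\qquad F(t)=\Psi(t)^\top W(t)^{-1}\Psi(t).$$
We have $W(t)>0$ for $t>0$, and $F(t)=tI/2$ on $(0,1)$. At an integer time $i$, the pair $(\Psi,W)$ jumps to $(B_i\Psi,B_iWB_i^\top)$, which leaves $F$ unchanged. Hence $F$ is continuous, with $F(0^+)=0$.

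Between integers, let $Y=W^{-1}\Psi$ and $R=W^{1/2}$. Then $F=(RY)^\top(RY)$ and $\dot F=Y+Y^\top-2Y^\top Y$. It follows that
$$\frac14\frac{d}{dt}\mathrm{Tr}\,F^2=\mathrm{Tr}\big((RY)^\top RYY^\top\big)-\|RYY^\top\|_F^2 .$$
Put $x=\|R\|_F$, $y=\|RY\|_F$, and $z=\|RYY^\top\|_F$. Three applications of the Cauchy–Schwarz inequality give
$$\frac14\frac{d}{dt}\mathrm{Tr}\,F^2\le yz-z^2,\qquad \|\Psi\|_*=\|R\cdot RY\|_*\le xy,\qquad y^2=\mathrm{Tr}(R\cdot RYY^\top)\le xz .$$
The last bound implies $y(x+z)\le\frac12(x+z)^2\le x^2+z^2$. Consequently,
$$\mathrm{Tr}\,W-\|\Psi\|_*\ \ge\ x^2-xy\ \ge\ yz-z^2\ \ge\ \frac14\frac{d}{dt}\mathrm{Tr}\,F^2 .$$
Integrating over $(0,T)$ gives $\int_0^T\mathrm{Tr}\,W\,dt\ge\int_0^T\|\Psi\|_*\,dt$.

On $(i,i+1)$, the integral of $\mathrm{Tr}\,W$ is $2\,\mathrm{Tr}\,V_i+n$, and that of $\|\Psi\|_*$ is at least $\|\Psi_i\|_*-n/2$. Summing over $i$ proves the lemma.

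## Appendix B. Proof of Lemma 2

Write $r(\lambda)=\sum_{l=1}^Pr_l\lambda^l$. By (9), the numbers $\mu\eta_t$ are the roots of $z^P-P\mu\sum_lr_lz^{P-l}$. For small $\mu$, they satisfy $|z|^P\le P\mu\sum_l|r_l|$. In particular, the magnitude bound on schedules holds.

At frequency $\lambda_m$, any $P$ consecutive factors multiply to $q_m=1-P\mu r(\lambda_m)\in(0,1]$. Any product of at most $P$ factors equals $1+o(1)$. Therefore, uniformly in $i>j$,
$$c_{i,j}(\lambda_m)=(1+o(1))\,q_m^{(i-j-1)/P}.$$
This proves the bound on $\|\mathcal C_{i,j}\|$.

Let $z_m=(1-\mu)q_m^{1/P}=1-\mu/f_m+O(\mu^2)$. From (4), uniformly in $i$,
$$\phi_i(\lambda_m)=(1+o(1))\,\mu\frac{1-z_m^i}{1-z_m},\qquad \xi_i(\lambda_m)=(1+o(1))\,2\mu\frac{1-z_m^{2i}}{1-z_m^2}.$$
All limit points of both sequences, as $i\to\infty$, are thus $f_m+o(1)$.

At frequency zero, $\phi_i(0)=1-(1-\mu)^i$ exactly, so $p_1$ does not contribute in the limit. The other powers satisfy $p_m\le b/\lambda_2$.

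Finally, the coefficients of $\mathbb E\|\widetilde{\boldsymbol w}_j\|^2$ in (6) sum to $O(\mu)$. By (5) and induction, the errors are bounded. Then (6) gives $\limsup_i\rho_i\le O(\mu)\limsup_i\mathbb E\|\widetilde{\boldsymbol w}_i\|^2$. Substitution into (5) proves (10) and its version without time averaging.

## Appendix C. Proof of Theorem 2

*Products of combination matrices.* Let $\epsilon=\mu|\eta_i|\lambda_N$, so that $\epsilon\le1/(4\kappa P)$ by (11). Fix $\lambda\in[0,\lambda_N]$ and put $r=(\lambda/\lambda_c)^P$. Any $P$ consecutive factors multiply to
$$q=1-P\delta r=1-(\epsilon\lambda/\lambda_N)^P\in[0,1].$$
Write $n=i-j-1$. Then $c_{i,j}(\lambda)=c'\,q^{\lfloor n/P\rfloor}$, where $c'$ is a product of at most $P$ factors. Hence
$$|c'|\le\Gamma\triangleq1+\frac1{2\kappa},\qquad |1-c'|\le e^{P\epsilon\lambda/\lambda_N}-1\le\frac{\lambda}{2\lambda_N}.$$
In particular, $\|\mathcal C_{i,j}\|\le\Gamma\le3/2$.

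Since $1-q^{\lfloor n/P\rfloor}\le\min\{1,n\delta r\}$ and $\lambda_c\le\lambda_N$, we obtain
$$\limsup_i\Big|1-\delta\sum_{j<i}(1-\delta)^nc_{i,j}(\lambda)\Big|\le\frac\lambda{2\lambda_N}+\min\{1,r\}\le\frac32\sqrt{\lambda/\lambda_c}.\tag{16}$$
Also, $P\delta\le1$ implies
$$1-(1-\delta)^Pq\ge P\delta\max\{\tfrac12,r\}\ge P\delta(1+r)/3 .$$
Therefore,
$$\sum_{j<i}(1-\delta)^{2n}|c_{i,j}(\lambda)|^2\le\frac{\Gamma^2P}{1-(1-\delta)^Pq}\le\frac{27}{4\delta(1+r)}.\tag{17}$$

*Error recursion.* By the mean-value theorem, the network gradient at $\boldsymbol w_j$ equals $-h_{\max}(I-\boldsymbol E_j)\widetilde{\boldsymbol w}_j$, where $\|\boldsymbol E_j\|\le1-1/\kappa$. Thus
$$\boldsymbol w_i=\sum_{j<i}(1-\delta)^n\,\mathcal C_{i,j}\big(\delta w^o-\delta\boldsymbol E_j\widetilde{\boldsymbol w}_j+\mu\boldsymbol s_{j+1}\big).$$
Let $x_i=(\mathbb E\|\widetilde{\boldsymbol w}_i\|^2)^{1/2}$. We have $\mathcal C_{i,j}^\top\mathcal C_{i,j}=\sum_m|c_{i,j}(\lambda_m)|^2v_mv_m^\top\otimes I_M$, so Assumption 2 gives
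$$\mathbb E\|\mathcal C_{i,j}\boldsymbol s_{j+1}\|^2\le\sigma_s^2\sum_m|c_{i,j}(\lambda_m)|^2+\Gamma^2\beta_s^2x_j^2 .$$
Minkowski's inequality and the orthogonality of the noise terms over time now yield
$$x_i\le y_i+\Gamma\Big(1-\frac1\kappa\Big)\delta\sum_{j<i}(1-\delta)^nx_j+\mu\Gamma\beta_s\Big(\sum_{j<i}(1-\delta)^{2n}x_j^2\Big)^{1/2}.\tag{18}$$
Here $y_i$ collects the terms involving $w^o$ and $\sigma_s^2$. It is bounded, and by (16) and (17),
$$\limsup_iy_i\le\frac32\Big(\frac{S(w^o)}{\lambda_c}\Big)^{1/2}+\Big(\frac{27\mu\sigma_s^2}{4h_{\max}}\sum_m\frac1{1+(\lambda_m/\lambda_c)^P}\Big)^{1/2}.$$

By (11), the total gain of the last two terms in (18) is at most
$$\Gamma\Big(1-\frac1\kappa\Big)+\frac{\mu\Gamma\beta_s}{\sqrt\delta}\le1-\frac1{2\kappa}+\frac1{4\kappa}=1-\frac1{4\kappa}.$$
Hence $x_i$ is bounded, by induction. Taking limits superior in (18) gives $\limsup_ix_i\le4\kappa\limsup_iy_i$. Squaring proves (13).

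## Appendix D. Proof of Theorem 3

*Achievability.* Let $f_m\in[0,1]$ depend only on $\lambda_m$, with $f_1=1$. Replace $f_m$ by $\max\{f_m,\epsilon\}$, where $0<\epsilon<1$. This increases the sum in (10) by at most $N\epsilon$.

Interpolate $r(\lambda_m)=1/f_m-1$ by a polynomial of degree at most $N-1$, and apply Lemma 2. If $r\equiv0$, use the zero schedule, to which the same calculation applies.

For part (a), choose $f_m=(1-\tau\sqrt{\lambda_m})_+$. Then $\sum_m(1-f_m)^2p_m\le\tau^2b$, so $\mathcal R_{\mathbb C}\le\mathcal R^\star$. For part (b), choose $f_m$, $m\ge2$, as the minimizer defining $\chi(\bar p_m)$.

*Converse for part (b).* For a scalar schedule, $\|\Phi_i\|_*=M\sum_m|\phi_i(\lambda_m)|$. Moreover, $|1-\phi|\ge\big|1-|\phi|\big|$ and $\phi_i(0)\to1$. Thus (8) gives
$$\mathcal R\ge(1-\mu)\Big(1+\sum_{m\ge2}\chi(\bar p_m)\Big)-\tfrac32\mu N .$$

*Converse for part (a).* The objective in (3) is convex, with negative right derivative at zero. Its minimizer $\tau$ is therefore positive and satisfies
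$$2\tau b=\sum_{m\ge2}\theta_m\sqrt{\lambda_m}.$$
Here $\theta_m\in[0,1]$, with $\theta_m=1$ if $\tau\sqrt{\lambda_m}<1$ and $\theta_m=0$ if $\tau\sqrt{\lambda_m}>1$.

For $m\ge2$, set $p_m=\theta_m/(2\tau\sqrt{\lambda_m})$. Then $\sum_{m\geq2}\lambda_mp_m=b$. Checking the three cases for $\tau\sqrt{\lambda_m}$ gives
$$\chi(p_m)=\big(1-\tau\sqrt{\lambda_m}\big)_++\tau^2\lambda_mp_m .$$
Hence $\sum_{m\ge2}\chi(p_m)=\mathcal R^\star(b)-1$.

Let $p_1>0$ be arbitrary. With independent uniform signs $\boldsymbol\epsilon_{ml}$ and the standard basis $e_l$ of $\mathbb R^M$, draw
$$\boldsymbol w^o=\sum_{m,l}\boldsymbol\epsilon_{ml}\sqrt{\nu p_m/M}\;v_m\otimes e_l .$$
Every realization has smoothness $b\nu$. Let $\Phi$ be any matrix, with diagonal entries $f_{ml}$ in the basis $\{v_m\otimes e_l\}$. Since $\|\Phi\|_*\ge\sum_{m,l}|f_{ml}|$,
$$\frac{\mathbb E\|(I-\Phi)\boldsymbol w^o\|^2}{\nu}+\frac{\|\Phi\|_*}{M}\ge\frac1M\sum_{m,l}\big((1-f_{ml})^2p_m+|f_{ml}|\big)\ge\sum_m\chi(p_m).$$
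The matrices $\Phi_i$ do not depend on $w^o$. Averaging (8) over the finitely many sign patterns therefore gives
$$\sup_{S(w^o)\le b\nu}\mathcal R\ge(1-\mu)\sum_m\chi(p_m)-\tfrac32\mu N .$$
Let $p_1\to\infty$, so that $\chi(p_1)\to1$, and then let $\mu\to0$. This proves $\mathcal R_{\rm all}\ge\mathcal R^\star$. Since $\mathcal R_{\rm all}\le\mathcal R_{\mathbb C}$, part (a) follows.

## Appendix E. Proof of Lemma 3

For $0\le x\le\lambda_N/4$, all factors $1-\mu\eta_tx$ lie in $[\frac12,\frac32]$. Put $G_{i,j}(x)=(1-\mu)^{i-j}c_{i,j}(x)>0$. From (4), for $j<i$,
$$\phi_i=G_{i,j}\phi_j+\frac\mu{1-\mu}\sum_{t=j}^{i-1}G_{i,t},\qquad \phi_i\ge\mu\sum_{t<i}G_{i,t},\qquad \xi_i\ge2\mu\sum_{t<i}G_{i,t}^2.\tag{19}$$

*Step 1: good blocks.* Call time $i$ good if $\phi_i(\lambda_0),\phi_i(2\lambda_0)\in[\frac12,\frac32]$ and $\xi_i(2\lambda_0)\le25K$. By Markov's inequality, the other times have upper density at most $3/25<1/8$.

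Divide time into blocks of length $Q=\lfloor1/\mu\rfloor\ge4$, so that $\frac12\le\mu Q\le1$. Call a block good if it contains at least $3Q/4$ good times. Good blocks have lower density at least $1/2$.

Fix a good block. Let $i$ be its last good time, and let $\mathcal I$ be the set of earlier times in the block. Put $\Sigma=\sum_{t\in\mathcal I}G_{i,t}(2\lambda_0)$. The set $\mathcal I$ contains at least $Q/2$ good times, so one of them, say $j$, satisfies $G_{i,j}(2\lambda_0)\le2\Sigma/Q$. The first relation in (19) gives
$$\tfrac12\le3\Sigma/Q+2\mu\Sigma\le5\Sigma/Q,$$
and hence $\Sigma\ge Q/10$. The other two relations give
$$\sum_{t\in\mathcal I}G_{i,t}(\lambda_0)\le3Q,\qquad \sum_{t\in\mathcal I}G_{i,t}(2\lambda_0)^2\le25KQ .$$

The times with $G_{i,t}(2\lambda_0)\ge1/20$ contribute at least $Q/20$ to $\Sigma$. By Cauchy–Schwarz, there are at least $Q/(10^4K)$ of them. At most $Q/(2\cdot10^4K)$ times have $G_{i,t}(\lambda_0)>6\cdot10^4K$. We thus obtain a set $\mathcal J\subset\mathcal I$ with $|\mathcal J|\ge Q/(2\cdot10^4K)$ on which
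$$G_{i,t}(2\lambda_0)\ge1/20,\qquad G_{i,t}(\lambda_0)\le6\cdot10^4K .$$

*Step 2: extrapolation in frequency.* Let $\ell_t(x)=-\log c_{i,t}(x)$ and $\Lambda=13K$. Since $(1-\mu)^Q\ge1/4$, every $t\in\mathcal J$ satisfies
$$\ell_t(2\lambda_0)\le\Lambda,\qquad \ell_t(\lambda_0)\ge-\Lambda .$$
The function $g(x)=\ell_t(x)/x$ has derivative
$$g'(x)=\sum_{l=t+1}^i(\mu\eta_l)^2\int_0^1\frac{u\,du}{(1-u\mu\eta_lx)^2}.$$
This lies between $\frac29A$ and $2A$, where $A=\sum_{l=t+1}^i(\mu\eta_l)^2$. Put $\zeta=\lambda/\lambda_0$. Then $g(\lambda)\ge g(\lambda_0)\ge-\Lambda/\lambda_0$, and
$$g(\lambda)-g(2\lambda_0)\le9\zeta\big(g(2\lambda_0)-g(\lambda_0)\big)\le\frac{27\zeta\Lambda}{2\lambda_0}.$$
Therefore $-\Lambda\zeta\le\ell_t(\lambda)\le14\Lambda\zeta^2$.

For a nonnegative schedule, the inequalities $y\le-\log(1-y)\le2y$ on $[0,\frac12]$ give instead $0\le\ell_t(\lambda)\le\zeta\,\ell_t(2\lambda_0)\le\Lambda\zeta$. In either case, the values $\ell_t(\lambda)$, $t\in\mathcal J$, are covered by at most $16\Lambda\zeta^\alpha$ disjoint unit intervals.

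*Step 3: counting pairs.* By Cauchy–Schwarz, at least
$$\frac12\Big(\frac{|\mathcal J|^2}{16\Lambda\zeta^\alpha}-Q\Big)$$
pairs $t'<t$ in $\mathcal J$ fall in a common interval. Each such pair satisfies
$$G_{t,t'}(\lambda)=(1-\mu)^{t-t'}e^{\ell_t(\lambda)-\ell_{t'}(\lambda)}\ge\frac1{4e}.$$
By (19), the average of $\xi_t(\lambda)$ over the block is at least
$$\frac{\mu}{16e^2Q}\Big(\frac{|\mathcal J|^2}{16\Lambda\zeta^\alpha}-Q\Big)\ge2c_0K^{-3}\zeta^{-\alpha}-\mu$$
for a universal $c_0>0$. Since $\xi_t\ge0$ and good blocks have lower density at least $1/2$, (14) follows.

## Appendix F. Proof of Theorem 4

Constants in this appendix may depend on $d$ and $P$. The eigenvalues of the torus are $\sum_{l=1}^d4\sin^2(\pi z_l/n)$, indexed by the integer vectors $z\in(-n/2,n/2]^d$. Each lies between $16\|z\|^2/n^2$ and $4\pi^2\|z\|^2/n^2$. The counting function $\mathcal N(x)=\#\{m:\lambda_m\le x\}$ therefore satisfies
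$$\mathcal N(x)\asymp\min\{1+n\sqrt x,\ n\}^d.\tag{20}$$

*Upper bound.* Let $P>d/2$. Let $\tau$ be optimal in (3), and set $\lambda_c=1/(4\tau^2)$. Then
$$b/\lambda_c\le4\mathcal R^\star,\qquad \mathcal N(\lambda_c)\le2\mathcal R^\star .$$
If $\lambda_c>\lambda_N$, the zero schedule gives $\mathcal R\to N\le2\mathcal R^\star$. Otherwise, (20) gives $\mathcal N(2^l\lambda_c)\le C2^{ld/2}\mathcal N(\lambda_c)$, and hence
$$\sum_m\frac1{1+(\lambda_m/\lambda_c)^P}\le\mathcal N(\lambda_c)+\sum_{l\ge0}2^{-lP}\mathcal N(2^{l+1}\lambda_c)\le C'\mathcal N(\lambda_c).$$
Theorem 2 now gives $\mathcal R\le C''\mathcal R^\star$ for small $\mu$. Schedule (12) is nonnegative for $P=1$ and real for $P=2$. This proves boundedness when $d<2\alpha$, as well as the last assertion of the theorem.

*Lower bound.* Let $d\ge2\alpha$. Since $d\ge2$, the number $2\lambda_2$ is an eigenvalue. Define
$$D_n=\sum_{m:\ 2\lambda_2\le\lambda_m\le\lambda_N/4}\Big(\frac{\lambda_2}{\lambda_m}\Big)^\alpha\ \ge\ c\sum_{3\le\|z\|\le n/8}\|z\|^{-2\alpha}.$$
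This grows at least as $\log n$ when $d=2\alpha$, and at least as $n^{d-2\alpha}$ when $d>2\alpha$. For large $n$, set
$$K=(c_0D_n/2)^{1/4}\ge1,\qquad b=200K\lambda_2 .$$

Suppose that a schedule in $\mathbb K$ has worst-case error $\mathcal R\le K$. Apply (5) to tasks of smoothness $b\nu$ concentrated at frequency $\lambda_2$, and then at frequency $2\lambda_2$. Their powers are $200K$ and $100K$, so the hypotheses of Lemma 3 hold with $\lambda_0=\lambda_2$. Summing (14) over the frequencies in $D_n$ and using (5) again gives
$$K\ge c_0K^{-3}D_n-\mu N=2K-\mu N .$$
This is impossible for small $\mu$. Hence $\mathcal R_{\mathbb K}(b)\ge K$.

On the other hand, the choice $\tau^{-2}=K^{2/(d+2)}\lambda_2$ in (3), together with (20), gives $\mathcal R^\star(b)\le CK^{d/(d+2)}$. We conclude that
$$\frac{\mathcal R_{\mathbb K}(b)}{\mathcal R^\star(b)}\ge c'D_n^{1/(2d+4)} .$$
This diverges for $d\ge2\alpha$, and grows as a positive power of $N=n^d$ for $d>2\alpha$.
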